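# On the Optimal Burn-in of Two Adaptive Markov Chain Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Importance Resampling MCMC (IRMCMC) and interacting tempering (IT) algorithms when each runs on its best temperature ladder. For bimodal product targets in dimension $d$, with ideal within-mode moves and rare interactions, we find the limit of the smallest attainable total variation error after $\exp(\sigma d^{1/3})$ rounds. The error of IRMCMC decreases continuously in $\sigma$, along a curve given by a knapsack problem. It reaches zero at $\sigma=(9\Lambda^2/8)^{1/3}$, where $\Lambda$ is the thermodynamic length. IT has instead a cutoff, at $\sigma=(9\Lambda^2/16)^{1/3}$. Its optimal ladder is asymptotically unique, and the acceptance rate at level $\ell$ of this ladder decays like $e^{-\ell}$. The results on IT need no product structure. They follow from a non-asymptotic formula for the burn-in time of an arbitrary ladder.

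*MSC2010 subject classifications:* Primary 65C05, 65C40; Secondary 60J05.

## 1 Introduction

A Markov chain Monte Carlo (MCMC) sampler with local moves may need a very long time to learn the relative weights of the modes of its target $\pi$. Some adaptive MCMC algorithms address this by running a ladder of tempered chains, each of which occasionally jumps to a past state of the chain below it. In the *Importance Resampling MCMC (IRMCMC)* algorithm [1], the past state is drawn with importance weights. In the *interacting tempering (IT)* algorithm, a simplified equi-energy sampler [14], it is drawn uniformly and submitted to a Metropolis test.

Atchadé and Wang [3] studied the two algorithms side by side. They proved a convergence rate $O(n^{-1})$ for IRMCMC, $O(n^{-1}(\log n)^{m-1})$ for its version with $m$ levels, and $O(n^{-1/2})$ for IT. They pointed out that the constants in these bounds are hard to compute, so that the bounds do not give burn-in periods. In this paper we ask which of the two algorithms is more accurate after $n$ rounds, when each is allowed its own best ladder.

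Limit theorems for a fixed ladder can be found in [6, 10, 13]. Iterated time averages are central in [6, 10], and the asymptotic variance in [6] has coefficients that grow exponentially with the number of levels. Finite-sample bounds are given in [15], and examples of slow convergence in [5, 12, 16]. These works do not optimize over the ladder. For parallel tempering this was done by Atchadé, Roberts and Rosenthal [2], for product targets and with instantaneous equilibration at each temperature; see also [17]. They found a spacing of order $d^{-1/2}$ and a constant acceptance rate $0.234$. We use a similar idealization, with the total variation distance as the criterion.

We show that the answer depends on the number of rounds. Let $n=\exp(\sigma d^{1/3})$. The smallest error of IRMCMC converges to an explicit continuous function of $\sigma$, which vanishes from $\sigma_{\rm IR}=(9\Lambda^2/8)^{1/3}$ on. For smaller $\sigma$, it is optimal to cover only the temperatures at which the energy fluctuates least, and to jump over the others. IT, in contrast, stays in its initial mode on every ladder if $\sigma<\sigma_{\rm IT}=2^{-1/3}\sigma_{\rm IR}$, and has converged on a suitable ladder if $\sigma>\sigma_{\rm IT}$. Thus IRMCMC is better for short runs, but IT is the first to become accurate. We also show that, for any ladder with mode-changing acceptance rates $\alpha_1,\dots,\alpha_m$ and small interaction probability $\epsilon$, the burn-in time of IT is $\sum_\ell e^{m-\ell}/(\epsilon\alpha_\ell)$ up to a factor $e^{O(\sqrt m)}$.

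Three restrictions should be kept in mind. The local moves are ideal. The interaction probability tends to zero, and we do not treat fixed $\epsilon$. Finally, all chains start together and keep their whole past, as in [3]; the staggered starts of [5, 14] are not covered.

Section 1.1 introduces the setting common to both algorithms. Section 2 treats IRMCMC. Section 3 treats IT, first on an arbitrary ladder and then on the optimal one, and ends with the comparison.

### 1.1 Notation

The state space is split into two *modes* $A_0$ and $A_1$, and $s(x)=s$ for $x\in A_s$. A *ladder* is a sequence $\pi_0,\dots,\pi_m=\pi$ of mutually absolutely continuous probability measures that charge both modes. Write
$$w_\ell=\frac{d\pi_\ell}{d\pi_{\ell-1}},\qquad p_\ell=\pi_\ell(A_1),\qquad \pi_\ell^s=\pi_\ell(\cdot\mid A_s).$$
The local kernels are $P_0(x,\cdot)=\pi_0$ and $P_\ell(x,\cdot)=\pi_\ell^{s(x)}$ for $\ell\ge1$. So only level $0$ can change mode on its own.

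Both algorithms run chains $X^{(0)},\dots,X^{(m)}$ from independent states $X_0^{(\ell)}\sim\pi_\ell^0$. Let $I_k^{(\ell)}$, $k,\ell\geq 1$, be independent Bernoulli$(\epsilon)$ coins, and let $I_k^{(0)}=0$. If $I_k^{(\ell)}=0$, round $k$ is *local* at level $\ell$, and $X_k^{(\ell)}\sim P_\ell(X_{k-1}^{(\ell)},\cdot)$. Otherwise it is an *interaction*. Set
$$S_k^{(\ell)}=s(X_k^{(\ell)}),\qquad a_\ell(k)=\frac1k\sum_{j=1}^kS_j^{(\ell)},\qquad a_\ell(0)=0.$$
The *error* is $\mathcal E_n=\|\mathcal L_{X_n^{(m)}}-\pi\|_{\rm TV}$. The last round is local with probability $1-\epsilon$, so
$$|\mathbb ES_n^{(m)}-p_m|\le\mathcal E_n\le|\mathbb ES_n^{(m)}-p_m|+2\epsilon.\tag{1}$$

For $u\in[0,1]$ put $\varphi_t(u)=e^tu/(1-u+e^tu)$. These maps are increasing and $e^{|t|}$-Lipschitz, they are concave for $t\ge0$, and $\varphi_t\circ\varphi_{t'}=\varphi_{t+t'}$.

The following *clock* tracks how much of the past is available to the ancestors of $X_n^{(m)}$. Given $\kappa_1,\dots,\kappa_m\in(0,1]$, let $G_\ell$ be geometric on $\{1,2,\dots\}$ with parameter $\kappa_\ell$, and let $U_\ell$ be uniform on $(0,1)$. These variables are independent of each other and of the algorithm. Define
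$$R_m=(n-G_m)^+,\qquad R_\ell=(\lceil U_\ell R_{\ell+1}\rceil-G_\ell)^+,\quad 1\le \ell<m.$$
Let $\Gamma_j=-\sum_{i=m-j}^{m-1}\log U_i$, a sum of $j$ standard exponential variables. By downward induction,
$$e^{-\Gamma_{m-\ell}}\Big(n-\sum_{i=\ell}^mG_ie^{\Gamma_{m-i}}\Big)\le R_\ell\le ne^{-\Gamma_{m-\ell}}.\tag{2}$$

The positive constants $C$ and $c$ may change between occurrences, and never depend on $d$, $n$, $\epsilon$ or $\ell$. Unless a particular ladder has been fixed, they do not depend on the ladder either.

## 2 Importance Resampling MCMC

We consider the multiple IRMCMC algorithm of [3].

**Algorithm 1 (IRMCMC).** If round $k+1$ is an interaction at level $\ell$, draw $X_{k+1}^{(\ell)}$ from
$$\hat\theta_k^{(\ell-1)}=\frac{\sum_{j=1}^kw_\ell(X_j^{(\ell-1)})\,\delta_{X_j^{(\ell-1)}}}{\sum_{j=1}^kw_\ell(X_j^{(\ell-1)})},\qquad\text{with }\hat\theta_0^{(\ell-1)}=\delta_{X_0^{(\ell-1)}}.$$

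We make two assumptions.

**A1.** The state space is $\{0,1\}\times E^d$, and the mode is the first coordinate. Let $\mu$ be a probability measure on $E$, and let $h:E\to\mathbb R$ be bounded and not $\mu$-a.s. constant. Put
$$\psi(\beta)=\log\mu(e^{\beta h}),\qquad \nu_\beta=(e^{\beta h-\psi(\beta)}\mu)^{\otimes d},\qquad H(z)=\sum_{i=1}^d h(z_i).$$
Fix $\lambda>0$ and $p_0\in(0,1)$, and let $p(\beta)=\varphi_{\lambda\beta}(p_0)$. The tempering path is
$$\Pi_\beta={\rm Bernoulli}(p(\beta))\otimes\nu_\beta\ \propto\ e^{\beta(\lambda s+H(z))}\,\Pi_0 .$$
The admissible ladders are $\pi_\ell=\Pi_{\beta_\ell}$, with any $m\ge1$ and any $0=\beta_0<\dots<\beta_m=1$.

**A2.** As $d\to\infty$, $\epsilon d^{2/3}\to0$ and $\log(1/\epsilon)=o(d^{1/3})$.

For example, $\epsilon=1/d$ satisfies A2. Write $\Delta_\ell=\beta_\ell-\beta_{\ell-1}$, $\Lambda(\beta)=\int_0^\beta\sqrt{\psi''}$ and $\Lambda=\Lambda(1)$. Note that $\psi''$ is continuous and positive.

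### 2.1 Optimal error of IRMCMC

Let $v_\ell=d\nu_{\beta_\ell}/d\nu_{\beta_{\ell-1}}\propto e^{\Delta_\ell H}$. Writing $X_j^{(\ell-1)}=(S_j,Z_j)$, define
$$q_\ell(k)=\frac{\sum_{j=1}^kv_\ell(Z_j)S_j}{\sum_{j=1}^kv_\ell(Z_j)},\qquad q_\ell(0)=0.$$
An interaction at round $k+1$ then lands in $A_1$ with probability
$$y_\ell(k):=\hat\theta_k^{(\ell-1)}(A_1)=\varphi_{\lambda\Delta_\ell}(q_\ell(k)).$$
Mode weights are updated only through $\varphi_{\lambda\Delta_\ell}$, which has no effect when $q_\ell(k)$ is $0$ or $1$. Part (ii) of the next lemma shows that, in this sense, $k$ samples cannot advance the inverse temperature by more than
$$t_\ell(k)=\Big(\frac{2\log k}{d\,\psi''(\beta_{\ell-1})}\Big)^{1/2}.$$

**Lemma 1.** *Assume A1, A2 and $\log n=O(d^{1/3})$. Write $q=q_\ell$, $a=a_{\ell-1}$ and $\Delta=\Delta_\ell$. For large $d$, the following hold for all ladders, all $\ell$ and all $1\le k\le k'\le n$.*

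*(i) $|\mathbb Eq(k)-\mathbb Ea(k)|\le C\epsilon$, and for $u\in[0,1]$,*
$$\mathbb E[(q(k)-u)(q(k')-u)]\le\mathbb E|a(k')-u|+C(\epsilon+k/k').$$

*(ii) With $\bar u=\mathbb Ea(k)$,*
$$\Delta\,\mathbb E[q(k)(1-q(k))]\le(\Delta\wedge t_\ell(k))\,\bar u(1-\bar u)+C(\Delta d^{-1/3}+d^{-1/2}).$$

*(iii) For $\gamma\in(0,1]$,*
$$\mathbb E|q(k)-a(k)|\le C\epsilon+C\big(k^{-\gamma}\,\nu_{\beta_{\ell-1}}(v_\ell^{1+\gamma})\big)^{1/(1+\gamma)}.$$

To state the theorem, define
$$b(\sigma)=\sup\Big\{{\rm Leb}(B):\ B\subset[0,1]\text{ Borel},\ \int_B\sqrt{\psi''}\le\tfrac13(2\sigma)^{3/2}\Big\},\qquad\sigma_{\rm IR}=\Big(\frac{9\Lambda^2}8\Big)^{1/3}.$$
The function $b$ is continuous. It increases strictly from $0$ to $1$ on $[0,\sigma_{\rm IR}]$, and equals $1$ afterwards.

**Theorem 1.** *Consider Algorithm 1 under A1 and A2. If $d^{-1/3}\log n\to\sigma\in(0,\infty)$, then*
$$\lim_{d\to\infty}\ \inf_{\rm ladders}\mathcal E_n=p(1)-p(b(\sigma)).$$
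*If $\sigma>\sigma_{\rm IR}$, then $\mathcal E_n\to0$ on the ladder*
$$\Lambda(\beta_\ell)=\Lambda\cdot(\ell/m)^{3/2},\qquad 0\le\ell\le m,\tag{3}$$
*with $m=\lceil\sigma_{\rm IR}d^{1/3}\rceil$.*

Lemma 1 and Theorem 1 are proved in Section 2.2.

**Remark 1.** The best set $B$ consists of the temperatures at which $\psi''$ is smallest. The theorem says that an optimally tuned run which is too short leaves the mode coordinate at inverse temperature $b(\sigma)$, although the other $d$ coordinates have reached inverse temperature $1$.

Let $T_{\rm IR}(\delta)$ be the least $n$ for which some ladder gives $\mathcal E_n\le\delta$.

**Corollary 1.** *For $0<\delta<p(1)-p(0)$, $d^{-1/3}\log T_{\rm IR}(\delta)$ converges to the unique solution $\sigma(\delta)$ of $p(1)-p(b(\sigma))=\delta$. Moreover $\sigma(\delta)\uparrow\sigma_{\rm IR}$ as $\delta\downarrow0$.*

*Proof.* The lower bound in Theorem 1 is proved below under the weaker condition $\limsup d^{-1/3}\log n\le\sigma$. The claim follows from this, the upper bound, and the properties of $b$. ∎

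### 2.2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Write $\nu=\nu_{\beta_{\ell-1}}$, $\nu'=\nu_{\beta_\ell}$ and $v=v_\ell$. Let $\mathcal G$ be generated by the levels below $\ell-1$, by the coins and modes of level $\ell-1$, and by the states of level $\ell-1$ at its interactions. An interaction ignores the current state. Hence, given $\mathcal G$, the $Z_j$ at local rounds are i.i.d. with law $\nu$.

Let $L$ be the set of local rounds of level $\ell-1$ in $[1,k]$. Put $F=|L|$ and $\omega_j=v(Z_j)/\sum_{i=1}^kv(Z_i)$. We first show that
$$\mathbb E\sum_{j\le k,\ j\notin L}\omega_j\le C\epsilon.\tag{4}$$

Let $g\ge0$ be a non-decreasing function of $H$, and let $Z_1',\dots,Z_f'$ be i.i.d. with law $\nu$. The function $\chi(z)=\mathbb E[f/(v(z)+\sum_{j\ge2}v(Z_j'))]$ is non-increasing in $H(z)$, and $\nu'(\chi)=1$. By Chebyshev's association inequality,
$$\mathbb E\,\frac{v(Z_1')g(Z_1')}{\sum_{j\le f} v(Z_j')}=\frac{\nu'(g\chi)}f\le\frac{\nu'(g)}f.\tag{5}$$

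We claim, by induction on $\ell$, that $\mathbb E\hat\theta_k^{(\ell-1)}(g)\le2e^\lambda\nu'(g)$ for all such $g$ and all $k\ge0$. For $k=0$, use (5) with $f=1$. For $k\ge1$, condition on the coins of level $\ell-1$. By (5), the rounds in $L$ contribute at most $\nu'(g)$ to $\mathbb E\sum_j\omega_jg(Z_j)$. For $j\notin L$, which requires $\ell\ge2$,
$$\omega_jg(Z_j)\le\frac{v(Z_j)g(Z_j)}{v(Z_j)+\sum_{i\in L}v(Z_i)}.$$
The right side is non-decreasing in $H(Z_j)$. The state $(S_j,Z_j)$ has law $\mathbb E\hat\theta_{j-1}^{(\ell-2)}$ and is independent of $(Z_i)_{i\in L}$. By the induction hypothesis and (5), the expectation of the right side is at most $2e^\lambda\nu'(g)/(F+1)$.

Now $\mathbb E[(k-F)/(F+1)]\le\epsilon/(1-\epsilon)$. So the interactions contribute at most $2e^\lambda\epsilon(1-\epsilon)^{-1}\nu'(g)$ in total, and this is at most $\nu'(g)$ for large $d$. The weight of round $j$ in $\hat\theta_k^{(\ell-1)}$ is at most $e^\lambda\omega_j$, so the claim follows. The case $g=1$ of the bound on interactions is (4).

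(i) Let $0\le k<k'$, and let $J$ be the set of local rounds in $(k,k']$. Let $q_J$ and $a_J$ be the $v$-weighted and the plain average of $S_j$ over $J$, both zero if $J$ is empty. By exchangeability, $\mathbb E[q_J\mid\mathcal G,Z_1,\dots,Z_k]=a_J$. Furthermore,
$$\mathbb E|a(k')-a_J|\le\epsilon+k/k',\qquad\mathbb E|q(k')-q_J|\le C\epsilon+k/k'.\tag{6}$$
Indeed, each difference is at most the weight of the rounds outside $J$. For the second, use (4), and note that by symmetry each $j\le k'$ has expected weight at most $1/k'$ when the weights are normalized over the local rounds only. The case $k=0$ gives the first assertion. The second follows because $q(k)$ is determined by $\mathcal G$ and $Z_1,\dots,Z_k$; it is trivial for $k=k'$.

(ii) By (6), we may replace $q(k)$ and $a(k)$ by $q_L$ and $a_L$ at a cost $C\epsilon$. Condition on $\mathcal G$, and let $\omega_j$ now be normalized over $L$. If $F\le1$, then $q_L(1-q_L)=0$. If $F\ge2$, exchangeability gives
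$$\mathbb E[q_L(1-q_L)\mid\mathcal G]=a_L(1-a_L)D_F,\qquad D_F=\frac F{F-1}\,\mathbb E\Big[1-\sum_{j\in L}\omega_j^2\Big]\le1.$$

We bound $D_F$ by an approximate integration by parts, a standard device for spin glasses such as the random energy model [11]; see [8]. Let $\beta=\beta_{\ell-1}$, let $M$ be the oscillation of $h$, and put $\xi_{ji}=h(Z_{j,i})-\psi'(\beta)$. As a function of $\xi_{ji}$, the weight $\omega_j$ has derivative $\Delta\omega_j(1-\omega_j)$. This derivative varies by a factor at most $e^{M\Delta}$ over an interval of length $M$. For independent copies $\xi,\xi'$,
$${\rm Cov}(f(\xi),\xi)=\tfrac12\mathbb E[(f(\xi)-f(\xi'))(\xi-\xi')]\ge{\rm Var}(\xi)\inf f'.$$
Hence $\mathbb E[\omega_j\xi_{ji}]\ge e^{-M\Delta}\psi''(\beta)\Delta\,\mathbb E[\omega_j(1-\omega_j)]$. Summing over $i\le d$ and $j\in L$,
$$e^{-M\Delta}d\,\psi''(\beta)\,\Delta\,\mathbb E\Big[1-\sum_j\omega_j^2\Big]\le\mathbb E\max_{j\in L}\sum_{i=1}^d\xi_{ji}\le\sqrt{2d\psi''(\beta)\log F}+\frac M3\log F.$$
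The last step is the maximal form of Bernstein's inequality [7, Corollary 2.6].

Since $F\le k\le n$ and $\sqrt{\log F}\le F-1$, we get $\Delta D_F\le e^{M\Delta}(t_\ell(k)+Cd^{-1/2})$. Together with $D_F\le1$ and $t_\ell(k)\le Cd^{-1/3}$, this yields
$$\Delta D_F\le\Delta\wedge t_\ell(k)+C(\Delta d^{-1/3}+d^{-1/2}).$$
Finally, $\mathbb E[a_L(1-a_L)]\le\bar u(1-\bar u)+\epsilon$ by Jensen's inequality and (6).

(iii) We have $F\ge k/2$ except with probability $2\epsilon$. For $F\ge1$,
$$|q_L-a_L|\le\Big|\frac1F\sum_{j\in L}(v(Z_j)-1)\Big|+\Big|\frac1F\sum_{j\in L}(v(Z_j)-1)S_j\Big|.$$
The inequality of von Bahr and Esseen [4] states that $\mathbb E|\sum_jW_j|^{1+\gamma}\le2\sum_j\mathbb E|W_j|^{1+\gamma}$ for independent centered $W_j$. Apply it to both sums, given $\mathcal G$, and use (6). ∎

*Proof of Theorem 1.* Use the clock with $\kappa_\ell=\epsilon$ for all $\ell$, and let $Q$ be its transition operator, $Qf(k)=\mathbb Ef((\lceil Uk\rceil-G)^+)$. Set $y_0\equiv p_0$.

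Fix $\ell\geq1$ and condition on the lower levels. Decomposing on the last interaction shows that the mean of $S_k^{(\ell)}$ is the average of $y_\ell((k-G)^+)$ over $G$. Also, the covariance of $S_i^{(\ell)}$ and $S_j^{(\ell)}$ is at most $(1-\epsilon)^{|i-j|}/4$. So $a_\ell(k)$ has conditional mean $Qy_\ell(k)$, and
$$\mathbb E|a_\ell(k)-Qy_\ell(k)|\le(\epsilon k)^{-1/2},\qquad k\ge1.\tag{7}$$
This bound holds for $\ell=0$ as well. Put $Y_0=p_0$ and $Y_\ell=\mathbb Ey_\ell(R_\ell)$. Then $\mathbb ES_n^{(m)}=Y_m$ and $\mathbb Ea_{\ell-1}(R_\ell)\le Y_{\ell-1}$. By (1), it suffices to study $Y_m$.

*Lower bound.* Take any sequence of ladders, and any $N\ge\log n$ with $d^{-1/3}N\to\sigma$. We have
$$\varphi_t(u)\le u+(e^t-1)u(1-u),\qquad\varphi_t(u)=u+tu(1-u)+O(t^2),\qquad 0\le t\le\lambda.$$
So Lemma 1(i) and (ii) give, for $1\le k\le n$,
$$\mathbb Ey_\ell(k)\le\varphi_{\lambda(\Delta_\ell\wedge t_\ell(k))}\big(\mathbb Ea_{\ell-1}(k)\big)+C(\Delta_\ell d^{-1/3}+d^{-1/2}).\tag{8}$$
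Recall also that $y_\ell(0)=0$.

Let $N'=N+N^{2/3}$ and $\ell_0=(m-\lfloor N'\rfloor-1)^+$. If $\ell_0\ge1$, then (2) gives
$$Y_{\ell_0}\le\mathbb P(R_{\ell_0}\ge1)\le\mathbb P(\Gamma_{\lfloor N'\rfloor+1}\le N)\to0.$$
So in all cases $Y_{\ell_0}\le p_0$ for large $d$.

For $\ell>\ell_0$, put $k_\ell=e^{N'-(m-\ell)}\geq 1$ and $g_\ell=\Delta_\ell\wedge t_\ell(k_\ell)$. By (2) and Chebyshev's inequality, $\mathbb P(R_\ell>k_\ell)\le N'/N^{4/3}\to0$. Average (8) over $k=R_\ell$. On $\{R_\ell>k_\ell\}$, use $\varphi_{\lambda\Delta_\ell}\le\varphi_{\lambda g_\ell}+\lambda\Delta_\ell$. By concavity,
$$Y_\ell\le\varphi_{\lambda g_\ell}(Y_{\ell-1})+o(\Delta_\ell)+Cd^{-1/2},$$
uniformly in $\ell>\ell_0$. There are $O(d^{1/3})$ such levels, and the product of the Lipschitz constants is at most $e^\lambda$. Therefore
$$Y_m\le p({\rm Leb}(B))+o(1),\qquad\text{where }B=\bigcup_{\ell>\ell_0}[\beta_{\ell-1},\beta_{\ell-1}+g_\ell].$$
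Since $g_\ell=O(d^{-1/3})$,
$$\int_B\sqrt{\psi''}\le(1+o(1))\sum_{i=0}^{\lfloor N'\rfloor}\sqrt{\frac{2(N'-i)}d}\ \longrightarrow\ \frac{(2\sigma)^{3/2}}3.$$
As $b$ is continuous, $\limsup Y_m\le p(b(\sigma))$.

*Upper bound.* Let $B\subset[0,1]$ be a finite union of disjoint non-degenerate closed intervals, such that
$$\Lambda_B:=\int_B\sqrt{\psi''}=\tfrac13(2\sigma')^{3/2}\quad\text{for some }\sigma'<\sigma.$$
Such sets have Lebesgue measure arbitrarily close to $b(\sigma)$. It is therefore enough to construct ladders with $Y_m\to p({\rm Leb}(B))$.

Let $m'=\lceil\sigma'd^{1/3}\rceil$. The ladder consists of $0$, $1$, the endpoints of the intervals, and the points $\beta\in B$ with
$$\int_{B\cap[0,\beta]}\sqrt{\psi''}=\Lambda_B(i/m')^{3/2}\quad\text{for some }0\le i\le m'.$$
Thus $m=m'+O(1)$. For $\sigma>\sigma_{\rm IR}$ we may take $B=[0,1]$, which gives (3).

Call step $\ell$ *short* if $[\beta_{\ell-1},\beta_\ell]\subset B$, and a *jump* otherwise. A short step $\ell$ lies between the grid values $i-1$ and $i$ for some $i\le\ell$. Hence
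$$\Lambda(\beta_\ell)-\Lambda(\beta_{\ell-1})\le\tfrac32\Lambda_B\sqrt\ell\,(m')^{-3/2}\le\sqrt{2\ell/d}.$$
In particular $\Delta_\ell=O(d^{-1/3})$. For fixed $\gamma$, Taylor's formula gives
$$\log\nu_{\beta_{\ell-1}}(v_\ell^{1+\gamma})=(1+o(1))\,\gamma(1+\gamma)\,\frac{d\,\psi''(\beta_{\ell-1})\Delta_\ell^2}2\le(1+o(1))\,\gamma(1+\gamma)\ell.\tag{9}$$

Let $\zeta=(\sigma-\sigma')/4$. By Chernoff's bound, Markov's inequality and A2, we have $\Gamma_{m-\ell}\le m-\ell+\zeta d^{1/3}$ and $\sum_iG_i\le e^{\zeta d^{1/3}}$, except with probability $e^{-cd^{1/3}}$. So (2) gives, for large $d$,
$$\mathbb P\big(R_\ell<e^{\ell+2\zeta d^{1/3}}\big)\le e^{-cd^{1/3}}.\tag{10}$$

For a random function $f$ determined by the algorithm, put $\|f\|_\ell=\mathbb E|f(R_\ell)|$. Note that $\|Qf\|_{\ell+1}\le\|f\|_\ell$. By (7) and (10), for every $\ell\geq1$,
$$\|a_{\ell-1}-Qy_{\ell-1}\|_\ell\le e^{-cd^{1/3}}.\tag{11}$$
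Apply Lemma 1(iii) with $\gamma=\zeta/\sigma$. By (9) and (10), $\|q_\ell-a_{\ell-1}\|_\ell\le C\epsilon+e^{-cd^{1/3}}$ for short steps. Consequently, uniformly over short steps,
$$\|y_\ell-\varphi_{\lambda\Delta_\ell}(Qy_{\ell-1})\|_\ell=o(d^{-1/3}).\tag{12}$$

Let $u_\ell=p({\rm Leb}(B\cap[0,\beta_\ell]))$. Put $e_0=0$ and $e_\ell=\|y_\ell-u_\ell\|_\ell$. By (12), short steps satisfy
$$e_\ell\le e^{\lambda\Delta_\ell}e_{\ell-1}+o(d^{-1/3}).\tag{13}$$
We show by induction over the intervals of $B$ that $e_\ell\to0$ at the right end of each. If the first interval starts at $0$, then (13) gives the claim for it.

Now let step $\ell$ be a jump, with $e_{\ell-1}\to0$. Put $u=u_{\ell-1}=u_\ell$. By (11), $\|a_{\ell-1}-u\|_\ell\to0$. Since $\Delta_\ell\ge c$, Lemma 1(ii) gives $\|q_\ell(1-q_\ell)\|_\ell\to0$, and so $\|y_\ell-q_\ell\|_\ell\to0$. If $\ell=m$, Lemma 1(i) now yields $Y_m\to u$, as required.

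If $\ell<m$, fix $K\ge1$. For large $d$ the next $K$ steps are short, and (12) gives $\|y_{\ell+K}-Q^Kq_\ell\|_{\ell+K}\to0$. Let $R$ and $R'$ be copies of $R_\ell$ that are conditionally independent given $R_{\ell+K}$. By the Cauchy–Schwarz inequality, Lemma 1(i) and (10),
$$\|Q^Kq_\ell-u\|_{\ell+K}^2\le\mathbb E[(q_\ell(R)-u)(q_\ell(R')-u)]\le o(1)+C\,\mathbb E\Big[\frac{R\wedge R'}{R\vee R'};\ R\wedge R'\ge1\Big].$$
By (10), $\epsilon R_{\ell+K}\to\infty$ in probability. So the last expectation converges to $\eta_K=\mathbb Ee^{-|\Gamma_K-\Gamma_K'|}$, where $\Gamma'_K$ is an independent copy of $\Gamma_K$. As $u_{\ell+K}\to u$, we obtain $\limsup e_{\ell+K}\le C\sqrt{\eta_K}$.

By (13), the same bound, multiplied by $e^\lambda$, holds at the right end of the interval. Since $K$ is arbitrary and $\eta_K\to0$, the induction is complete. Whether the last step is short or a jump, we conclude that $Y_m\to p({\rm Leb}(B))$. ∎

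## 3 Interacting tempering algorithm

We return to the general setting of Section 1.1.

**Algorithm 2 (IT).** If round $k+1$ is an interaction at level $\ell$, propose $X'=X_j^{(\ell-1)}$, where $j$ is uniform on $\{1,\dots,k\}$, and $j=0$ if $k=0$. Move to $X'$ with probability $1\wedge\big(w_\ell(X')/w_\ell(X_k^{(\ell)})\big)$. Otherwise stay at $X_k^{(\ell)}$.

In equilibrium, the probability that an interaction at level $\ell$ is a move from $A_0$ to $A_1$ is
$$\alpha_\ell=\int_{A_0}\int_{A_1}w_\ell(x)\wedge w_\ell(x')\ \pi_{\ell-1}(dx')\,\pi_{\ell-1}(dx).$$

### 3.1 Burn-in time on an arbitrary ladder

Let $\lambda_\ell={\rm logit}\,p_\ell-{\rm logit}\,p_{\ell-1}$, so that $p_\ell=\varphi_{\lambda_\ell}(p_{\ell-1})$. We assume only that the mode weights are stable along the ladder.

**A3.** $|{\rm logit}\,p_0|+\sum_{\ell=1}^m|\lambda_\ell|\le V$.

**Theorem 2.** *Consider Algorithm 2 under A3, and let*
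$$\tau=\sum_{\ell=1}^m\frac{e^{m-\ell}}{\epsilon\,\alpha_\ell}.$$
*There is a constant $C$, depending only on $V$, such that for all $\rho\ge1$,*
$$\mathbb P(X_n^{(m)}\in A_1)\le C(\rho^{-2}+m\sqrt\epsilon)\quad\text{if }n\le\tau e^{-\rho\sqrt m},$$
$$\mathcal E_n\le C(\rho^{-2}+m\sqrt\epsilon)\quad\text{if }n\ge\tau e^{\rho\sqrt m}.$$

*Proof.* We may assume that $\epsilon$ is small enough for Lemma 2 below, since the bounds are trivial otherwise. Fix $\ell\ge1$ and drop it from the notation. Primes refer to level $\ell-1$.

For $x'\in A_{1-s}$, let $g(x')=\int\big(1\wedge\frac{w(x')}{w(x)}\big)\,\pi_\ell^s(dx)$. Put
$$\alpha^+=\pi_{\ell-1}^1(g)=\frac{\alpha}{(1-p_\ell)p_{\ell-1}},\qquad\alpha^-=\pi_{\ell-1}^0(g)=\frac{\alpha}{p_\ell(1-p_{\ell-1})}.$$
Then $\alpha^+=e^{\lambda_\ell}\alpha^-$ and $\alpha\le\alpha^\pm\le C\alpha$. The parameter of the clock will be $\kappa=\kappa_\ell=\epsilon(\alpha^+\wedge\alpha^-)$.

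Let $\mathcal H_k$ be generated by the entire lower levels and by $(I_j,S_j)_{j\le k}$. For $k\ge1$, on $\{I_k=0\}$, the law of $X_k$ given $\mathcal H_k$ is $\pi_\ell^{S_k}$. On this event,
$$\mathbb E[S_{k+1}-S_k\mid\mathcal H_k]=\epsilon\,[(1-S_k)b_k^+-S_kb_k^-],$$
where
$$b_k^+=\frac1k\sum_{j=1}^kS_j'\,g(X_j'),\qquad b_k^-=\frac1k\sum_{j=1}^k(1-S_j')\,g(X_j').$$

Consider the terms $S_j'(g(X_j')-\alpha^+)$. Those at local rounds of level $\ell-1$ are martingale differences with variance at most $\alpha^+$, because $0\le g\le1$. By Lemma 2, $\mathbb E[I_j'S_j'\,|g(X_j')-\alpha^+|]\le C\epsilon\alpha$. The same reasoning applies to $b_k^-$, so
$$\mathbb E|b_k^+-\alpha^+a'(k)|+\mathbb E|b_k^--\alpha^-(1-a'(k))|\le C\big(\sqrt{\alpha/k}+\epsilon\alpha\big).$$
By Lemma 2 again, the event $\{I_k=1\}$ contributes at most $C\epsilon^2\alpha$ to $\mathbb E|S_{k+1}-S_k|$.

Define
$$\kappa(k)=\epsilon\alpha^+a'(k)+\epsilon\alpha^-(1-a'(k))\in[\kappa,e^{|\lambda_\ell|}\kappa],$$
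and observe that $\kappa(k)\varphi_{\lambda_\ell}(a'(k))=\epsilon\alpha^+a'(k)$. We have shown that
$$S_{k+1}=(1-\kappa(k))S_k+\kappa(k)\varphi_{\lambda_\ell}(a'(k))+\xi_k+D_{k+1},$$
where the $D_{k+1}$ are martingale differences for $(\mathcal H_k)$, and
$$\mathbb E|\xi_k|\le C\kappa\sqrt\epsilon\,\big(1+(\kappa k)^{-1/2}\big),\qquad\mathbb ED_{k+1}^2\le\mathbb P(S_{k+1}\ne S_k)\le C\kappa.$$
Since $S_0=S_1=a'(0)=0$, the recursion also holds for $k=0$, with $\xi_0=D_1=0$.

Let $c_{j,k}=\prod_{j<i<k}(1-\kappa(i))$. These coefficients are $\mathcal H_0$-measurable, and $c_{j,k}\le(1-\kappa)^{k-1-j}$. Solving the recursion,
$$S_k=\bar S_k+\sum_{j<k}c_{j,k}\xi_j+\sum_{j<k}c_{j,k}D_{j+1},\qquad\bar S_k=\sum_{j<k}c_{j,k}\,\kappa(j)\,\varphi_{\lambda_\ell}(a'(j)).$$
The sum involving $\xi_j$ has $L^1$ norm at most $C\sqrt\epsilon$; to see this, treat $j<1/\kappa$ and $j\ge1/\kappa$ separately. The sum involving $D_{j+1}$ is centered. Its average over the first $k$ rounds has $L^2$ norm at most $C(\kappa k)^{-1/2}$, because $\sum_ic_{j,i}\le1/\kappa$.

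It remains to bound $\bar S_k$. Note that
$$\bar S_k-p_\ell=\sum_{j<k}c_{j,k}\kappa(j)\big(\varphi_{\lambda_\ell}(a'(j))-p_\ell\big)+\big(\varphi_{\lambda_\ell}(a'(0))-p_\ell\big)\prod_{0\le i<k}(1-\kappa(i)).$$
With $G$ geometric of parameter $\kappa$, we therefore have
$$\mathbb E\bar S_k\le e^{|\lambda_\ell|}\,\mathbb Ea'((k-G)^+),\qquad\mathbb E|\bar S_k-p_\ell|\le e^{2|\lambda_\ell|}\,\mathbb E\big|a'((k-G)^+)-p_{\ell-1}\big|.\tag{14}$$

*Small $n$.* Iterate the first bound in (14) from level $m$ down to level $\ell$. Using A3 and $a_{\ell-1}(0)=0$, we get
$$\mathbb ES_n^{(m)}\le C\,\mathbb P(R_\ell\ge1)+C(m-\ell+1)\sqrt\epsilon.$$
By (2), $R_\ell\ge1$ implies $G_\ell\le ne^{-\Gamma_{m-\ell}}$. By Chebyshev's inequality, for every $\ell$ and every $u>0$,
$$\mathbb ES_n^{(m)}\le C\Big(\frac{m-\ell}{u^2}+\epsilon\alpha_\ell\,n\,e^{u-(m-\ell)}+(m-\ell+1)\sqrt\epsilon\Big).\tag{15}$$
Choose $\ell$ to be the index of the largest term in $\tau$, and $u=\rho\sqrt m/2$. The middle term is then at most $me^{-\rho\sqrt m/2}\le8\rho^{-2}$. This proves the first bound.

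*Large $n$.* Let $f_\ell(k)=\mathbb E|a_\ell(k)-p_\ell|\le1$. For $k\ge1$ we have $f_0(k)\le k^{-1/2}$, and by (14),
$$f_\ell(k)\le e^{2|\lambda_\ell|}\,\mathbb Ef_{\ell-1}\big((\lceil Uk\rceil-G_\ell)^+\big)+C\sqrt\epsilon+C(\kappa_\ell k)^{-1/2}.$$
Also $|\mathbb ES_n^{(m)}-p_m|\le e^{2|\lambda_m|}\mathbb Ef_{m-1}(R_m)+C\sqrt\epsilon$.

Put $\kappa_0=1$ and $\Theta=e^{\rho\sqrt m/2}/2$. Iterate downwards, stopping and using $f_\ell\le1$ as soon as $\kappa_\ell R_{\ell+1}<\Theta$. This gives
$$|\mathbb ES_n^{(m)}-p_m|\le C\,\mathbb P\Big(\min_{0\le\ell<m}\kappa_\ell R_{\ell+1}<\Theta\Big)+Cm\big(\sqrt\epsilon+\Theta^{-1/2}\big).\tag{16}$$

By Kolmogorov's inequality, $\max_{j<m}|\Gamma_j-j|\le\rho\sqrt m/2$ except with probability $4\rho^{-2}$. On this event, the mean of $\sum_iG_ie^{\Gamma_{m-i}}$ given the $U_i$ is at most $\tau e^{\rho\sqrt m/2}\le ne^{-\rho\sqrt m/2}$. So this sum is at most $n/2$, except with further probability $2e^{-\rho\sqrt m/2}$. When both bounds hold, (2) gives $\kappa_\ell R_\ell\ge\Theta$ for all $\ell\ge1$. Since $R_{\ell+1}\ge R_\ell$ and $\kappa_1\le1$, the probability in (16) is at most $C\rho^{-2}$. Finally $m\Theta^{-1/2}\le C\rho^{-2}$, and (1) completes the proof. ∎

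The proof used the following estimate on runs of consecutive interactions.

**Lemma 2.** *Assume A3, and let $c_0=(1+e^V)^{-1}$. If $\epsilon\le c_0/8$, then for all $\ell,k\ge1$,*
$$\mathbb P(X_k^{(\ell)}\in\cdot\,,\ I_k^{(\ell)}=1)\le8c_0^{-2}\epsilon\,\pi_\ell(\cdot),$$
$$\mathbb P\big(I_k^{(\ell)}=I_{k+1}^{(\ell)}=1,\ S_{k+1}^{(\ell)}\ne S_k^{(\ell)}\big)\le32c_0^{-2}\epsilon^2\alpha_\ell.$$

*Proof.* By A3, $\pi_\ell^s\le\pi_\ell/c_0$. We show at the same time, by induction on $\ell$, that the law of $X_k^{(\ell)}$ is at most $2\pi_\ell/c_0$ for all $k\ge0$. This is clear for $\ell=0$ and for $k=0$.

Condition on the coins of level $\ell\geq1$. Consider a run of $r$ interactions that follows a local round or the start. Let $X_*$ be the state before the run, and let $X_1',\dots,X_r'$ be the proposals. Given its mode and the proposals, $X_*$ has law $\pi_\ell^{s(X_*)}$. So the law of $(X_*,X_i')$ is at most $2c_0^{-2}\pi_\ell\otimes\pi_{\ell-1}$.

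There are $2^{i-1}$ patterns of acceptances among the first $i-1$ proposals. For each pattern, the ratios of weights along the accepted moves telescope. Hence, given $X_*$ and the proposals, $X_i'$ is accepted with probability at most $2^{i-1}\big(1\wedge(w_\ell(X_i')/w_\ell(X_*))\big)$. Therefore
$$\mathbb P(X_*\in dx,\ X_i'\in dx',\ X_i'\text{ accepted})\le2^ic_0^{-2}\,\big(w_\ell(x)\wedge w_\ell(x')\big)\,\pi_{\ell-1}(dx)\,\pi_{\ell-1}(dx').$$
The second marginal of the right side is at most $2^ic_0^{-2}\pi_\ell$. Its mass on pairs in opposite modes is $2^{i+1}c_0^{-2}\alpha_\ell$.

Sum over $i\le r$. The state after the run has law at most $2^{r+1}c_0^{-2}\pi_\ell$, and the mode changes during the run with probability at most $2^{r+2}c_0^{-2}\alpha_\ell$. The run ending at a given round has length $r$ with probability at most $\epsilon^r$. Summing over $r\ge1$ and over $r\ge2$ respectively gives the two bounds. The induction closes because $c_0^{-1}+8c_0^{-2}\epsilon\le2c_0^{-1}$. ∎

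### 3.2 The optimal ladder

The next assumption replaces the product structure.

**A4.** For each $d$, $\Pi_\beta\propto e^{\beta W}\Pi_0$ for $\beta\in[0,1]$, where $W$ is a bounded function. As $d\to\infty$, $d^{-1}{\rm Var}_{\Pi_\beta}(W)$ converges uniformly to a continuous positive function $\iota(\beta)$. The initial value and the total variation of $\beta\mapsto{\rm logit}\,\Pi_\beta(A_1)$ are bounded uniformly in $d$.

Ladders are $\pi_\ell=\Pi_{\beta_\ell}$ as before, and they all satisfy A3 with a common $V$. We now write $\Lambda(\beta)=\int_0^\beta\sqrt\iota$ and $\Lambda=\Lambda(1)$. This is consistent, since A1 implies A4 with $\iota=\psi''$. Put
$$\sigma_{\rm IT}=\Big(\frac{9\Lambda^2}{16}\Big)^{1/3}.$$

**Theorem 3.** *Consider Algorithm 2 under A2 and A4.*

*(i) If $\limsup d^{-1/3}\log n<\sigma_{\rm IT}$, then $\sup_{\rm ladders}\mathbb P(X_n^{(m)}\in A_1)\to0$.*

*(ii) If $\liminf d^{-1/3}\log n>\sigma_{\rm IT}$, then $\mathcal E_n\to0$ on the ladder (3) with $m=\lceil\sigma_{\rm IT}d^{1/3}\rceil$. On this ladder, $\log(1/\alpha_\ell)=(1+o(1))\ell+O(\sqrt\ell)$, uniformly in $\ell$.*

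*(iii) If $d^{-1/3}\log n\to\sigma_{\rm IT}$ and $\mathcal E_n\to0$ along some sequence of ladders, then*
$$\frac m{d^{1/3}}\to\sigma_{\rm IT},\qquad\max_\ell\Big|\frac{\Lambda(\beta_\ell)}\Lambda-\Big(\frac\ell m\Big)^{3/2}\Big|\to0.$$

*Proof.* Let $\Psi(\beta)=\log\Pi_0(e^{\beta W})$, let $\bar\beta=(\beta_{\ell-1}+\beta_\ell)/2$, and put $J_\ell=\Psi(\beta_\ell)+\Psi(\beta_{\ell-1})-2\Psi(\bar\beta)$. Since $\sqrt{w_\ell}\,\pi_{\ell-1}=e^{-J_\ell/2}\Pi_{\bar\beta}$,
$$\alpha_\ell=e^{-J_\ell}\int_{A_0}\int_{A_1}e^{-\Delta_\ell|W(x)-W(x')|/2}\,\Pi_{\bar\beta}(dx')\,\Pi_{\bar\beta}(dx).$$
By Jensen's inequality and A4, the double integral is at least $ce^{-C\Delta_\ell\sqrt d}$. As $\Psi''(\beta)={\rm Var}_{\Pi_\beta}(W)$, we have $cd\Delta_\ell^2\le J_\ell\le Cd\Delta_\ell^2$. Hence
$$J_\ell\le\log(1/\alpha_\ell)\le J_\ell+C(1+\sqrt{J_\ell}).\tag{17}$$
Moreover, if $\max_\ell\Delta_\ell\to0$, then uniformly in $\ell$,
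$$J_\ell=(1+o(1))\,\frac d4\,\big(\Lambda(\beta_\ell)-\Lambda(\beta_{\ell-1})\big)^2.\tag{18}$$

For the ladder in (ii), (18) gives $J_\ell=(1+o(1))\ell+O(1)$. By (17) and A2, $\log\tau=(1+o(1))m$ and $m\sqrt\epsilon\to0$. Theorem 2 with $\rho=d^{1/12}$ proves (ii).

For an arbitrary sequence of ladders, put $\mathcal T=\max_\ell(m-\ell+J_\ell)\ge m-1$. We establish two facts.

First, suppose that $\mathcal T\ge\sigma d^{1/3}$ for some $\sigma>\limsup d^{-1/3}\log n$. Then there is an $\ell$ with $m-\ell\le\lceil\sigma d^{1/3}\rceil$ and $m-\ell+J_\ell\ge\sigma d^{1/3}$. Indeed, take $\ell=m-\lceil\sigma d^{1/3}\rceil$ if this is at least $1$, and take the maximizer otherwise. By (17), and (15) with $u=d^{1/4}$, we get $\mathbb P(X_n^{(m)}\in A_1)\to0$.

Second, suppose that $\mathcal T=O(d^{1/3})$. Then $\max_\ell\Delta_\ell=O(d^{-1/3})$, and (18) gives
$$\Lambda(\beta_\ell)-\Lambda(\beta_{\ell-1})\le(2+o(1))\sqrt{\frac{\mathcal T-(m-\ell)}d}.\tag{19}$$
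Summing over $\ell$,
$$\Lambda\le\frac4{3\sqrt d}\Big(\mathcal T^{3/2}-\big((\mathcal T-m)^+\big)^{3/2}\Big)+o(1).\tag{20}$$
In particular, $\liminf d^{-1/3}\mathcal T\ge(3\Lambda/4)^{2/3}=\sigma_{\rm IT}$.

These two facts, applied along subsequences, prove (i). Under the hypothesis of (iii), they force $d^{-1/3}\mathcal T\to\sigma_{\rm IT}$. Then (20) and $m\le\mathcal T+1$ give $d^{-1/3}m\to\sigma_{\rm IT}$. The right sides of (19) now sum to $\Lambda+o(1)$, so the total slack in (19) tends to zero. Their partial sums are $\Lambda\cdot(\ell/m)^{3/2}+o(1)$, uniformly in $\ell$. This proves (iii). ∎

**Remark 2.** The usual tuning of parallel tempering equalizes the acceptance rates, which amounts to spacing the $\Lambda(\beta_\ell)$ equally. For such a ladder with $m$ of order $d^{1/3}$, (17) and (18) give $\log\tau\sim m+\Lambda^2d/(4m^2)$. The minimum of this expression over $m$ is $3^{1/3}\sigma_{\rm IT}d^{1/3}$. So the best of these ladders raises the optimal burn-in time to the power $3^{1/3}$.

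We can now answer the question of the introduction. Let $T_{\rm IT}(\delta)$ be the least $n$ for which IT achieves $\mathcal E_n\le\delta$ on some ladder.

**Corollary 2.** *Assume A1 and A2, and let $d^{-1/3}\log n\to\sigma$. The limiting optimal errors are as follows.*

| | IRMCMC | IT |
|---|---|---|
| $0<\sigma<\sigma_{\rm IT}$ | $p(1)-p(b(\sigma))<p(1)$ | $p(1)$ |
| $\sigma_{\rm IT}<\sigma<\sigma_{\rm IR}$ | $p(1)-p(b(\sigma))>0$ | $0$ |
| $\sigma\ge\sigma_{\rm IR}$ | $0$ | $0$ |

*Moreover, $d^{-1/3}\log T_{\rm IT}(\delta)\to\sigma_{\rm IT}$ for every $\delta\in(0,p(1))$, and*
$$\lim_{\delta\downarrow0}\ \lim_{d\to\infty}\frac{\log T_{\rm IR}(\delta)}{\log T_{\rm IT}(\delta)}=2^{1/3}.$$

*Proof.* Combine (1), Theorem 1, Corollary 1 and Theorem 3. ∎

**Remark 3.** The ratio $2^{1/3}$ can be interpreted as follows. Suppose that $\log w_\ell$ is roughly Gaussian with a large variance $\varsigma^2$. Importance resampling must find a past state whose energy is typical for the next level. This takes about $e^{\varsigma^2/2}$ samples, in agreement with the Kullback–Leibler rule of Chatterjee and Diaconis [9]. In IT the current state and the proposal can meet half way, each with probability about $e^{-\varsigma^2/8}$, for a total cost of only $e^{\varsigma^2/4}$. Optimizing the ladder turns this factor $2$ in the exponent into $2^{1/3}$.
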